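\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Fano factor and CV of subthreshold LIF neurons with slow synapses:\\ sharp bounds in the weak-noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron that fires rarely on the time scale of its synapses is expected to behave as a renewal process, with Fano factor $F_N$ equal to the squared coefficient of variation $CV^2$ of its intervals. We obtain both quantities for a leaky integrate-and-fire (LIF) neuron with fixed reset and fixed subthreshold mean input, in the limit of weak Gaussian noise, uniformly over synaptic decay times longer than the membrane time. For exponential synapses the limits of $F_N/CV^2$ fill exactly the interval $[1,2]$, and we give the necessary and sufficient condition for the value 1. If the synapses have a rise time proportional to their decay time, the interval is $[2/\pi,1]$, and positively correlated input produces negative interval correlations without adaptation. For exponential synapses we also prove that the adiabatic Fano factor of Moreno-Bote and Parga is asymptotically exact throughout this limit.
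\end{abstract}

\maketitle

The irregular firing of cortical neurons \cite{Softky} is usually summarized by the Fano factor of the spike count, $F_N$, and by the coefficient of variation of the interspike intervals (ISIs), $CV$. The two are linked by $F_N=CV^2(1+2\sum_{k\ge1}\rho_k)$, where $\rho_k$ are the serial correlations of the ISIs \cite{Cox}. A ratio $F_N/CV^2$ below one is commonly attributed to adaptation \cite{Adapt}, and a ratio above one to slow input. For LIF neurons whose synaptic time $\tau_s$ exceeds the membrane time $\tau_m$, Moreno-Bote and Parga derived an adiabatic formula for $F_N$ \cite{MP}. Their simulations gave $F_N\simeq CV^2$, which they explained by the low firing rate, $\nu\tau_s<1$. In the closest later work, Schwalger and Schimansky-Geier analyzed the ISI density, $F_N$ and $CV$ for long $\tau_s$, and found bursts, a diverging $CV$ and vanishing serial correlation coefficients \cite{SSG}. There are also weak-noise theories of $\rho_k$ for tonically firing cells, in which low-pass input to an integrator gives positive correlations \cite{Tonic}, an exact equation for the rate \cite{Fredholm}, and an exact Fano factor for level crossings without reset \cite{Rawat}. To our knowledge, it is not known how far the formula of \cite{MP} and the relation $F_N\simeq CV^2$ extend in the subthreshold regime.

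In this Letter we answer both questions for weak noise, with the reset and a subthreshold mean input held fixed, uniformly in $\tau_s\ge\tau_m$. Let $a\to\infty$ be the distance from the mean current to the rheobase, in standard deviations of the current. For exponential synapses we prove that
\begin{align}
F_N&\sim1+2\sum_{n\ge1}\erfc\frac{\sqrt{n\lambda}}2,\nonumber\\
CV^2&\sim2\exp\Big(\sum_{n\ge1}\frac1n\erfc\frac{\sqrt{n\lambda}}2\Big)-1,
\label{eq:intro}
\end{align}
with $\lambda=2(\tau_m/\tau_s)a^2\ln a$ (Theorem 1). Their ratio lies between 1 and 2, and it can tend to 2 while $\nu\tau_s\to0$. A synaptic rise time reverses the inequality, and the ratio then lies between $2/\pi$ and 1 (Theorem 2). In contrast, the formula of \cite{MP} for $F_N$ cannot be improved at leading order anywhere in this limit (Theorem 3). The proofs use the local analysis and double sums of Pickands \cite{Pickands}, the compound Poisson description of rare clusters \cite{HHL}, and the fluctuation theory of random walks \cite{Feller}.

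\head{The neuron and synapse models.}
The potential obeys $\tau_m\dot V=-V+\tau_mI$ and is reset to $H<\Theta$ on reaching $\Theta$. The current is stationary and Gaussian, with mean $\mu<\Theta/\tau_m$ and standard deviation $\sigma_I$. We measure time in units of $\tau_s$ and put $z=(I-\mu)/\sigma_I$ and $v=(V-\mu\tau_m)/(\sigma_I\tau_m)$. Then
\begin{equation}
\varepsilon\dot v=-v+z,\qquad \varepsilon=\tau_m/\tau_s\in(0,1],
\label{eq:v}
\end{equation}
with threshold $a$ and reset $(1-\beta)a$, where
\[
a=\frac{\Theta-\mu\tau_m}{\sigma_I\tau_m},\qquad
\beta=\frac{\Theta-H}{\Theta-\mu\tau_m}.
\]
A unit white noise $\eta$ drives one of two synapses,
\begin{align*}
\text{(E)}\quad&(1+\partial_t)z=\sqrt2\,\eta,\\
\text{(R)}\quad&(1+\omega\partial_t)(1+\partial_t)z=\sqrt{2(1+\omega)}\,\eta .
\end{align*}
Model (E) is that of \cite{MP}, and $z$ has correlation $r(t)=e^{-|t|}$. Model (R) adds a rise time $\omega\tau_s$ with $0<\omega\le1$, and $r(t)=1-t^2/(2\omega)+O(|t|^3)$. In both, $r(t)>0$ for all $t$. All statistics refer to the stationary spike train, and $F_N$ to infinitely long windows.

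A spike requires $z\ge a$. If $z\le b$ between two spikes, their distance is at least the ISI for frozen input,
\begin{equation}
T(b)=\varepsilon\ln\Big(1+\frac{\beta a}{b-a}\Big).
\label{eq:T}
\end{equation}
Excursions of $z$ above $a$ have height of order $1/a$, for which $T\sim2\varepsilon\ln a$. Their duration is of order $\tau_e=a^{-2}$ in (E) and $\tau_e=\sqrt\omega/a$ in (R). This motivates the definition
\begin{equation}
\lambda=2\varepsilon\ln a/\tau_e .
\label{eq:lambda}
\end{equation}

We fix $\beta>0$ and $\omega$, let $a\to\infty$, and allow $\varepsilon$ to vary arbitrarily. To prove a statement uniformly in $\varepsilon$, it suffices to treat sequences along which $\lambda\to\lambda_*\in[0,\infty]$. We fix such a sequence, and set $M=1$ if $\lambda_*>0$ and $M=1/\lambda$ if $\lambda_*=0$. Positive constants $c,C$ may depend on the sequence but not on $a$, which is always taken large. The sign $\asymp$ means equality up to such constants. The standard normal density and upper tail are $p$ and $\Psi$.

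\head{The loss of memory.}
We first show that, uniformly in $\varepsilon$, events $A,B$ separated by a time $t$ satisfy
\begin{equation}
|\P(A\cap B)-\P(A)\P(B)|\le Ce^{-ct}.
\label{eq:mix}
\end{equation}
The state $\xi=(v,z)$ in (E), or $\xi=(v,z,\dot z)$ in (R), is Markov. We use Harris' theorem in the following form \cite{Harris}. Suppose that $\E_\xi|\xi_{t_0}|\le|\xi|/2+B_0$, and that the laws of $\xi_{t_0}$ from any two states of norm at most $5B_0$ are within $1-\delta$ in total variation. Then the stationary law is unique, and the law of $\xi_t$ is within $C(1+|\xi|)e^{-ct}$ of it, with constants depending only on $t_0,B_0,\delta$. This implies (\ref{eq:mix}).

Integrate (\ref{eq:v}) from time 0, or from the last spike if there is one. Since $z\ge a$ at a spike and $\varepsilon\le1$,
\begin{equation}
|v_t|\le e^{-t}|v_0|+C\sup_{0\le t'\le t}e^{-(t-t')/2}|z_{t'}| .
\label{eq:vbound}
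\end{equation}
Hence $\E_\xi|\xi_t|\le Ce^{-t/2}|\xi|+C$, and the first hypothesis holds for a fixed $t_0\ge2$.

For the second, remove the threshold. We steer the difference between two solutions to zero by prescribing the difference of their currents to be $\varphi(t)+kt^2(t_0-t)^2$. Here $\varphi$ is smooth, matches the initial data and vanishes after $t_0/2$. At time $t_0$ the potentials differ by $O(e^{-t_0/2\varepsilon})+kQ_\varepsilon$, with $Q_\varepsilon\ge c\varepsilon^2$. This vanishes for some $k$ bounded uniformly in $\varepsilon$. The required shift of $\eta$ is thus bounded in $L^2$, and the Cameron--Martin formula puts the two laws within $1-2\delta$ of each other. Restoring the threshold changes them by $o(1)$, because $z$ must reach $a$ for a spike to occur. This proves (\ref{eq:mix}).

\head{The spike counts in short cells.}
Let $X$ be the stationary solution of (\ref{eq:v}) without threshold. With spike times $t_i$,
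\begin{equation}
X_t-v_t=w_t=\beta a\sum_{t_i\le t}e^{-(t-t_i)/\varepsilon}\ge0,
\label{eq:w}
\end{equation}
so a spike also requires $X\ge a$. The variance of $X$ is $\sigma_X^2=\int_0^\infty e^{-t}r(\varepsilon t)dt$. Put $u=a/\sigma_X$ and $\Psi_u=\Psi(u)$. Then $u^2=a^2(1+\varepsilon)$ in (E) and $a^2\le u^2\le a^2(1+C\varepsilon^2)$ in (R). In particular $e^{-Ca^2}\le\Psi_u\le e^{-a^2/2}$.

The correlation $r_X$ of $X$ is positive. In (E) it equals $(e^{-t}-\varepsilon e^{-t/\varepsilon})/(1-\varepsilon)$ for $t\ge0$, extended by continuity to $\varepsilon=1$, so that $1-r_X\asymp\min(t^2/\varepsilon,t,1)$. In (R) the spectral density gives $1-r_X\asymp\min(t^2,1)$. We cut time into cells $[kh,(k+1)h)$, with $h=\max(\tau_e,\sqrt\varepsilon/a)$ in (E) and $h=\tau_e$ in (R). Then $a^{-2}\le h\le1/a$ and
\begin{equation}
u^2[1-r_X(ht)]\
\begin{cases}\le Ct,&0\le t\le1,\\ \ge c\min(t,a^2),&t\ge1.\end{cases}
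\label{eq:rX}
\end{equation}

We need a standard Gaussian bound. If a continuous centered field $Z$ on $[0,1]$ or $[0,1]^2$ has unit variance and $\E(Z_t-Z_{t'})^2\le C|t-t'|/b^2$, then for large $b$
\begin{equation}
\P(\max Z\ge b)\le C\Psi(b).
\label{eq:gauss}
\end{equation}
Indeed, write $Z_t=\varrho_tZ_0+R_t$ with $0\le\varrho_t\le1$ and $R$ independent of $Z_0$. By the Dudley and Borell inequalities, $R^*=b\max R$ has a Gaussian tail uniformly in $b$. The probability is at most $2\E\Psi(b-R^*/b)\le2\Psi(b)\E e^{2R^*}$.

Let $A_k$ be the event that $X$ reaches $a$ in cell $k$. Then
\begin{equation}
\P(A_0\cap A_k)\le C\Psi_u\,e^{-c\min(|k|,a^2)} .
\label{eq:double}
\end{equation}
For $|k|\le1$ this is (\ref{eq:gauss}). Otherwise let $\bar r$ be the largest correlation between the two cells. Apply (\ref{eq:gauss}) to the standardized field $X_t+X_{t'}$ at the level $b=u\sqrt{2/(1+\bar r)}$, and use (\ref{eq:rX}) and $\Psi(b)\le\Psi_ue^{-(b^2-u^2)/2}$.

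Let $n_k$ be the spike count in cell $k$, and $L=\lceil a^3/h\rceil$. Let $z^*$ be the maximum of $z$ over the cells $|k|\le L$, and $\Omega=\{z^*\le u+1\}$. On $\Omega$ the spikes in these cells are separated by at least
\begin{equation}
T(u+1)\ge\varepsilon\ln\Big(1+\frac c{\varepsilon+1/a}\Big)\ge c\,h\min(\lambda,\ln a).
\label{eq:gap}
\end{equation}
For the last step, the middle term exceeds $c\varepsilon\ln a$ if $\varepsilon\le a^{-1/2}$, and $c\varepsilon\ge ch\sqrt a$ otherwise; also, $h\ne\tau_e$ implies $h\le\varepsilon$. Thus $n_k\le CM1_{A_k}$ on $\Omega$.

Off $\Omega$, eq.~(\ref{eq:T}) and $1/\varepsilon\le CMa^3$ give $n_k\le CMa^3z^*$. Applying (\ref{eq:gauss}) on intervals of length $b^{-2}$ gives $\P(z^*\ge b)\le Ca^3b^2\Psi(b)$. Since $\Psi(u+1)\le e^{-a}\Psi_u$, we get $\E[(1+n_k/M)^4;\Omega^c]\le e^{-a/2}\Psi_u$. The variables $x_k=n_k/M+1_{\{n_k>0\}}$ therefore satisfy, for every fixed $J$,
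\begin{equation}
\E x_0^4\le C\Psi_u,\quad
\sum_{J<k\le L}\E x_0x_k\le[Ce^{-cJ}+o(1)]\Psi_u .
\label{eq:mom}
\end{equation}
For $k>L$, Davydov's covariance inequality and (\ref{eq:mix}) give $|\mathrm{Cov}(n_0,n_k)|\le C(\E n_0^4)^{1/2}e^{-ckh}$. These terms sum to $o(M^2\Psi_u)$, and $L(\E n_0)^2$ is also $o(M^2\Psi_u)$. Hence
\begin{equation}
F_N\,\E n_0=\sum_{|k|\le L}\E n_0n_k+o(M^2\Psi_u).
\label{eq:Fsum}
\end{equation}

\head{The structure of a burst.}
For $0\le s<1$, with $0^0=1$, define
\[
\theta(s)=\E\big[(1-s^{n_0})\,s^{n_1+\dots+n_L}\big].
\]
Then $\theta=\theta(0)$ is the probability that a burst ends in cell 0. We show that $\theta\asymp\Psi_u$ and that, for a burst size $K$ described below,
\begin{gather}
\frac{\E n_0}{M\theta}\to\E K,\qquad
\sum_{|k|\le L}\frac{\E n_0n_k}{M^2\theta}\to\E K^2,\label{eq:burst}\\
\theta(s)/\theta\to1-\E s^K\quad\text{if }\lambda_*>0 .\label{eq:burst2}
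\end{gather}

{\em The case $\lambda_*=\infty$.} By (\ref{eq:gap}) and (\ref{eq:mom}), both $\sum_{|k|\le L}\E n_0n_k$ and $\theta(s)/(1-s)$ equal $\E n_0+o(\Psi_u)$. The claims follow with $K=1$ once we know that $\E n_0=\nu h\ge c\Psi_u$.

Let $S$ count the points $kh\in[0,a]$ at which $X>a+1/a$. Then $\E S\asymp a\Psi_u/h$, and $\E S^2\le C\,\E S$ by (\ref{eq:double}). So $\P(S>0)\ge ca\Psi_u/h$. If $S>0$, then by (\ref{eq:w}) either there is a spike in $[-a,a]$ or $w_{-a}>e^a/a$. Since $\E w=\beta a\varepsilon\nu$, Markov's inequality gives $\P(S>0)\le3a\nu$, as required.

{\em The case $\lambda_*<\infty$.} Now $\kappa=\varepsilon/\tau_e\to0$, so $h=\tau_e$ and $\Psi_u\sim\Psi(a)$. Put $Y^a_t=a(z_{ht}-a)$. The density of $Y^a_0$, divided by $\Psi_u$, tends to $e^{-y}$ and is at most $Ce^{-y}$. Given $Y_0^a=y$, Gaussian regression shows that $Y^a$ converges in law, locally uniformly, to $y+W$, where
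\[
W_t=\sqrt2B_t-|t|\ \ \text{(E)},\qquad W_t=\zeta t-t^2/2\ \ \text{(R)}.
\]
Here $B$ is a two-sided Brownian motion and $\zeta$ is standard normal. For $y<0$ the conditional probability of $\max_{[0,1]}Y^a\ge0$ is at most $Ce^{-cy^2}$. On this event, therefore, the law of $Y^a$ divided by $\Psi_u$ converges weakly to the restriction of
\[
Q=\int_{\mathbb R}dy\,e^{-y}\,\P(y+W\in\cdot\,).
\]
The measure $Q$ is invariant under time shifts. In (E) this holds because $e^{-y}dy$ is reversible for the generator $\partial_y^2-\partial_y$. In (R) we have $Y_t=y_*-(t-\zeta)^2/2$ and $Q=e^{-y_*}dy_*\,d\zeta/\sqrt{2\pi}$. Its paths tend to $-\infty$ in both directions.

We next pass from the input to the spikes. The variable $U_t=a(v_{ht}-a)$ obeys $\kappa\dot U=-U+Y^a$, with threshold 0 and reset $-\beta a^2$, and $e^{-\lambda/\kappa}=a^{-2}$. By the stationary version of (\ref{eq:vbound}), $\max_{[-1,1]}|v|$ has a uniform Gaussian tail. So $U_t\ge-Ca^2$ for $|t|\le1/h$, outside an event of probability $o(\Psi_u)$.

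Assume this bound, and let $Y^a\to Y$ locally uniformly. On any bounded interval, for any $\delta>0$ and all large $a$:

(i) spikes occur only where $Y^a\ge0$;

(ii) they are at least $(1-\delta)\lambda$ apart;

(iii) if $Y_t\ge\delta$, there is a spike in $[t-(1+\delta)\lambda,t]$.

\noindent
Property (ii) follows from (\ref{eq:T}), since $Y^a$ is bounded. If (iii) failed we would have
\[
U_t\ge-Ca^{-2\delta}+\int_0^{2(1+\delta)\ln a}\!\!e^{-t'}Y^a_{t-\kappa t'}\,dt'=Y_t+o(1),
\]
which is above the threshold.

If $\lambda_*>0$, define a counter with dead time $\lambda_*$ by
\begin{align*}
\hat t_1&=\inf\{t:Y_t\ge0\},\\
\hat t_{i+1}&=\inf\{t\ge\hat t_i+\lambda_*:Y_t\ge0\},
\end{align*}
and let $\hat n_k$ be its count in $[k,k+1)$. For $Q$-almost every path, $Y$ is positive at times arbitrarily soon after each finite $\hat t_i$. This follows from the strong Markov property in (E), and from the form of $Y$ in (R). By shift invariance, no $\hat t_i$ is an integer. The spike times now converge to the $\hat t_i$ by induction on $i$: properties (i) and (ii) prevent the next spike from coming early, and (iii) prevents it from coming late. Hence $n_k\to\hat n_k$.

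If $\lambda_*=0$, let $\hat n_k$ be the time in $[k,k+1)$ during which $Y>0$. Intervals of length $(1-\delta)\lambda$ started at the spikes are disjoint and lie in $\{Y>-\delta\}$. Those of length $(1+\delta)\lambda$ cover $\{Y\ge\delta\}$. For almost every path, $\{Y=0\}$ has zero length and no cell has maximum 0. Hence $n_k/M\to\hat n_k$ and $1_{\{n_k>0\}}\to1_{\{\hat n_k>0\}}$.

The quantities in (\ref{eq:burst}) and (\ref{eq:burst2}) are means of variables that vanish unless $\max_{[0,1]}Y^a\ge0$. By (\ref{eq:mom}), these variables can be truncated to the cells $|k|\le J$ and are then uniformly integrable under $\P/\Psi_u$. Letting $a\to\infty$ and then $J\to\infty$, their means divided by $\Psi_u$ tend to the $Q$-integrals of
\[
\hat n_0,\qquad\hat n_0\sum_k\hat n_k,\qquad(1-s^{\hat n_0})s^{\hat n_1+\hat n_2+\cdots},
\]
where only $s=0$ is used if $\lambda_*=0$. Put $K=\sum_k\hat n_k$. Summed over all integer shifts, these three functions give $K$, $K^2$ and $1-s^K$. Let $\Pi=Q(0\le\hat t_1<1)$, which is positive and finite, and give $K$ its law conditioned on that event. By shift invariance the integrals are $\Pi\,\E K$, $\Pi\,\E K^2$ and $\Pi(1-\E s^K)$. This proves (\ref{eq:burst}) and (\ref{eq:burst2}), with $\theta\sim\Pi\Psi_u$.

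\head{The distribution of burst sizes.}
For a dead time $\lambda\in(0,\infty)$, write
\[
G(s)=\sum_{n\ge0}\P(K>n)s^n=\frac{1-\E s^K}{1-s}.
\]
In (R) the conditioned height $y_*$ is exponential with mean one, and $Y$ stays positive for a time $D=\sqrt{8y_*}$. Then $K=1+\lfloor D/\lambda\rfloor$, and
\begin{equation}
G(s)=\sum_{n\ge0}e^{-n^2\lambda^2/8}s^n\qquad\text{(R)}.
\label{eq:GR}
\end{equation}

In (E) the values $S_n=Y_{\hat t_1+n\lambda}$ form a Gaussian random walk from 0, with steps of mean $-\lambda$ and variance $2\lambda$. Let $\ell$ be the first $n$ with $S_n<0$. The counter fires $\ell$ times, after which $Y$ returns to 0 with probability $e^{S_\ell}$ and the process restarts. Therefore
\[
1-\E s^K=\frac{1-\E s^\ell}{1-\E[s^\ell e^{S_\ell}]}.
\]
The Spitzer--Baxter identity \cite{Feller} states that, for $\gamma\ge0$,
\[
1-\E[s^\ell e^{\gamma S_\ell}]=\exp\Big(-\sum_{n\ge1}\frac{s^n}n\E[e^{\gamma S_n};S_n<0]\Big).
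\]
Put $\mathcal E(t)=\erfc(\sqrt{|t|}/2)$. Gaussian integration gives $\P(W_t>0)=\E[e^{W_t};W_t<0]=\mathcal E(t)/2$. Taking $\gamma=0$ and $\gamma=1$,
\begin{equation}
G(s)=\exp\sum_{n\ge1}\frac{s^n}n\,\mathcal E(n\lambda)\qquad\text{(E)}.
\label{eq:GE}
\end{equation}
The series at $s=1$ is familiar from overshoot corrections in sequential analysis \cite{Siegmund}.

In both models we define
\begin{align}
\F(\lambda)&=\E K^2/\E K=1+2G'(1)/G(1),\nonumber\\
\V(\lambda)&=2\E K-1=2G(1)-1 .
\label{eq:FV}
\end{align}
These functions are continuous and tend to 1 as $\lambda\to\infty$. In (E) they have a useful second form. Let $\langle\cdot\rangle$ be the average over $\alpha\in(0,\pi/2)$, and $\langle\cdot\rangle_g=\exp\langle\ln\cdot\rangle$ the geometric mean. Craig's formula \cite{Craig} reads $\mathcal E(t)=\langle e^{-|t|/(4\sin^2\alpha)}\rangle$, and summing the series gives
\begin{equation}
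\F=\langle\chi\rangle,\quad\V=\langle1+\chi\rangle_g-1,\quad
\chi=\coth\frac\lambda{8\sin^2\alpha}.
\label{eq:means}
\end{equation}

When $\lambda_*=0$, the variable $K$ is the total time $D$ that $Y$ spends above 0. This case joins the others continuously:
\begin{equation}
\lambda\F\to\E D^2/\E D,\quad\lambda\V\to2\E D\quad(\lambda\to0).
\label{eq:zero}
\end{equation}
In (R) this is clear, and $\E D=\sqrt{2\pi}$, $\E D^2=8$. In (E) we have $\langle\sin^2\alpha\rangle=1/2$ and $\langle\sin^2\alpha\rangle_g=1/4$, so (\ref{eq:means}) gives $\lambda\F\to4$ and $\lambda\V\to2$. On the other hand, $\E D=\frac12\int_0^\infty\mathcal E=1$, and $\Pi\,\E D=Q(Y_0>0)=1$ gives $\Pi=1$. Finally
\begin{equation}
Q(Y_0>0,Y_t>0)=\E\min(1,e^{W_t})=\mathcal E(t),
\label{eq:two}
\end{equation}
so $\E D^2=\int_{\mathbb R}\mathcal E=4$. This proves (\ref{eq:zero}).

\head{The Fano factor, CV and serial correlations.}
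Equations (\ref{eq:Fsum}) and (\ref{eq:burst}) already give $F_N/M\to\E K^2/\E K$. The ISI statistics also depend on the silences between bursts. Let $g_j=\E s^{n_1+\dots+n_j}$. Uniformly in $j\ge L$,
\begin{align*}
g_j-g_{j+1}&=\E\big[(1-s^{n_0})s^{n_1+\dots+n_j}\big]\\
&=\theta(s)\,g_j+o(\Psi_u).
\end{align*}
To obtain the second line, delete the cells $J<k\le L$ using (\ref{eq:mom}), and factorize across the gap using (\ref{eq:mix}). Then use $|g_{j-L}-g_j|\le CL\Psi_u\to0$ and let $J\to\infty$.

Let $N(t)$ be the count in $(0,th/\theta]$. Iterating from $g_L=1-o(1)$ over $t/\theta=O(1/\Psi_u)$ cells gives
\begin{equation}
\P(N(t)=0)\to e^{-t},\quad\E s^{N(t)}\to e^{-t(1-\E s^K)},
\label{eq:CP}
\end{equation}
the second for $\lambda_*>0$.

These limits can be integrated over $t$. By (\ref{eq:mix}), $p_0(t)=\P(N(t)=0)$ satisfies $p_0(3t)\le p_0(t)^2+Ce^{-cth/\theta}$. Since $e^{-3}<1/20$ and $h/\theta\to\infty$, induction gives $p_0(3^i)\le10^{-i}/2$ for all $i\ge1$. Hence $p_0(t)\le C/t^2$. Moreover $\P(N(t)=k)\le(k+1)p_0(t/(k+1))$.

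Let $t_1<t_2<\cdots$ be the spikes after time 0. The interval covering 0 is sampled in proportion to its length, so that \cite{Cox}
\[
1+CV^2=2\nu\E t_1,\quad1+\rho_kCV^2=\nu\E(t_{k+1}-t_k).
\]
The two means equal $h/\theta$ times the integrals of $p_0(t)$ and of $\P(N(t)=k)$. Since $\nu h=\E n_0$, eqs.~(\ref{eq:burst}) and (\ref{eq:CP}) determine both limits. In particular $(1+CV^2)/M\to2\E K$. Using (\ref{eq:zero}) when $\lambda_*=0$, we have proved the following.

\smallskip\noindent{\em Theorem 1. Fix $\beta$ and $\omega$. In models} (E) {\em and} (R){\em, as $a\to\infty$ and uniformly in $\tau_s\ge\tau_m$,
\[
F_N/\F(\lambda)\to1,\qquad CV^2/\V(\lambda)\to1,
\]
with $\F,\V$ given by eqs.~(\ref{eq:GR})--(\ref{eq:FV}). If $\lambda\to\lambda_*\in(0,\infty)$, then for each $k\ge1$, with $G$ taken at $\lambda_*$,
\begin{equation}
\rho_k\to\frac{G(1)b_k-1}{2G(1)-1},\quad\sum_{k\ge0}b_ks^k=\frac1{(1-s)G(s)}.
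\label{eq:rho}
\end{equation}}

\head{The sharp bounds.}
Consider (E) first. By (\ref{eq:means}), $1+\F$ and $1+\V$ are the arithmetic and geometric means of the same nonconstant function, so $\V<\F$. For the other direction, both $\chi$ and $\psi=\sin^2\alpha/\chi$ increase with $\alpha$, the latter because $(\tanh x)/x$ decreases. Chebyshev's integral inequality gives
\[
\frac12=\langle\chi\psi\rangle\ge\langle\chi\rangle\langle\psi\rangle\ge\F\langle\psi\rangle_g=\frac{\F}{4\langle\chi\rangle_g}.
\]
Superadditivity of the geometric mean gives $\langle\chi\rangle_g<\V$. Hence $\F<2\V$, and the ratio tends to 2 as $\lambda\to0$ by (\ref{eq:zero}).

All the limits (\ref{eq:rho}) are positive in (E). Indeed,
\[
-1/G(s)=-\exp\big\langle\ln\big(1-se^{-\lambda/(4\sin^2\alpha)}\big)\big\rangle
\]
is analytic off $[e^{\lambda/4},\infty)$, maps the upper half-plane into itself, and has nonreal limits on the cut. By the Nevanlinna representation, its Taylor coefficients of order $n\ge2$ equal $\int x^{-n-1}dm(x)$ for a nonzero positive measure $m$ on the cut. The sum of those with $n>k$ is $b_k-1/G(1)$, which is therefore positive.

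In (R), put $x=\lambda^2/8$ and $q=e^{-x}$. Then $\V=\sum_{n\in\mathbb Z}q^{n^2}$ is a theta function. Since
\[
G(1)\frac{1+\F}2=\sum_{i,j\ge0}q^{(i+j)^2}<G(1)^2,
\]
we now have $\F<\V$. Also $b_1=1-q$ and $G(1)<1/(1-q)$, so the limit of $\rho_1$ is negative. At $q=0.8$ it is about $-0.14$.

By (\ref{eq:zero}), $\F/\V\to2/\pi$ as $\lambda\to0$, and this value is the infimum. For $x\ge\pi$ it is enough to note that $\F>1$ and $\V<1.09$. For $x<\pi$, apply the trapezoidal rule to $f(t)=2te^{-xt^2}$. Its error is at most $\frac18\int_0^\infty|f''|=(2+8e^{-3/2})/8<1/2$, so
\[
G(1)\F=G(1)+\sum_{n\ge1}f(n)>\frac\V2+\frac1x .
\]
As $G(1)=(1+\V)/2$, the bound $\F>2\V/\pi$ follows if $\V-y/\V\le\pi/2-1$, where $y=\pi/x>1$. Poisson summation gives $\V=\sqrt y\,\vartheta$ with $\vartheta=\sum_{n\in\mathbb Z}e^{-\pi yn^2}$. Thus $\V-y/\V\le2\sqrt y(\vartheta-1)$. This decreases for $y\ge1$ and is below $0.18$ at $y=1$.

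In both models $\F/\V$ extends continuously to $[0,\infty]$ and equals 1 only at $\lambda=\infty$. To express this through the rate, note that $\nu\tau_m=\varepsilon\E n_0/h\asymp(\varepsilon M/h)\Psi_u$. The prefactor lies between two powers of $a$, so $\Lambda=\ln[1/(\nu\tau_m)]\asymp a^2$. With (\ref{eq:lambda}) we obtain:

\smallskip\noindent{\em Theorem 2. In the limit of Theorem 1, the set of limit points of $F_N/CV^2$ is exactly $[1,2]$ in} (E) {\em and $[2/\pi,1]$ in} (R){\em. The ratio tends to 1 if and only if}
\[
\frac{\tau_m}{\tau_s}\Lambda\ln\Lambda\to\infty\ \ \text{(E)},\quad
\frac{\tau_m}{\tau_s}\sqrt\Lambda\,\ln\Lambda\to\infty\ \ \text{(R)}.
\]
{\em If $\lambda\to\lambda_*\in(0,\infty)$, every $\rho_k$ has a positive limit in} (E){\em, while $\rho_1$ has a negative limit in} (R).

\smallskip
The condition $\nu\tau_s\ll1$ is therefore not sufficient for $F_N\simeq CV^2$. For example, $\tau_s/\tau_m=a^3$ gives $\nu\tau_s=e^{-(1/2+o(1))a^2}$, yet the ratio tends to 2 in (E) and to $2/\pi$ in (R). A low rate makes the bursts independent, but the ISIs are independent only if the burst size is geometric. The rough current of (E) produces sizes more dispersed than that, and the smooth current of (R) produces sizes less dispersed. This does not conflict with the simulations of \cite{MP}. There $\tau_s$ was increased at fixed white-noise intensity, which keeps $\varepsilon a^2$ constant and sends $\lambda$ to infinity.

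\head{The adiabatic Fano factor.}
Let $P(z,t|z_0)$ be the transition density of the current in (E). Let $f=1/T$ for $z>a$ and $f=0$ otherwise, and $\nu_0=\int pf$. The autocorrelation function proposed in \cite{MP} is
\[
C_0(t)=\iint dz_0\,dz\,\frac{(pf)(z_0)}{\nu_0}P(z,t|z_0)\sum_{n\ge1}\delta(t-nT(z)),
\]
with $z,z_0>a$, and it predicts $F_0=1+2\int_0^\infty(C_0-\nu_0)dt$.

Write $P_t$ for the transition operator. By reversibility, the integral over $z_0$ is $p(z)P_tf(z)/\nu_0$. Therefore $\int_0^t(C_0-\nu_0)$ equals
\[
\int_a^\infty p(z)\Big[\sum_{n\le t/T}\Big(\frac{P_{nT}f(z)}{\nu_0}-1\Big)-\Big\{\frac tT\Big\}\Big]dz,
\]
where $T=T(z)$ and braces denote the fractional part. The latter averages to $1/2$ as $t\to\infty$.

Change to $y=a(z-a)$ and put $\phi=2\varepsilon(\ln a)f$. For $y>0$,
\[
\phi(y)=\frac{2\ln a}{\ln(1+\beta a^2/y)}\to1,\qquad\phi(y)\le C(1+y),
\]
and $T=\lambda/(a^2\phi)$. The stationary mean of $\phi$ is $\bar\phi\sim\Psi(a)$. Hence
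\begin{multline}
F_0=1-\Psi(a)+[2+o(1)]\int_0^\infty dy\,e^{-y-y^2/2a^2}\\
\times\sum_{n\ge1}\big[P_{nT}\phi(y)-\bar\phi\big].
\label{eq:F0}
\end{multline}
Started from $y$, the rescaled current at time $t$ is Gaussian, with mean $ye^{-t}-a^2(1-e^{-t})$ and variance $a^2(1-e^{-2t})$. Since $\phi\le Ce^{y/2}$ on the whole line,
\begin{equation}
P_t\phi(y)\le Ce^{y/2}e^{-a^2\min(t,1)/8}\qquad(y>0).
\label{eq:dom}
\end{equation}
Exponential ergodicity of the Ornstein--Uhlenbeck process in the norm weighted by $1+|z|$ also gives $|P_t\phi(y)-\bar\phi|\le Ca^2(1+y)e^{-ct}$.

Each unit of time contains at most $CMa^2(1+y)$ of the points $nT$. Use (\ref{eq:dom}) for $1<nT\le a$ and the ergodic bound for $nT>a$. Up to $o(M)e^{3y/4}$, the sum in (\ref{eq:F0}) then equals $\sum_{nT\le1}P_{nT}\phi(y)$. By (\ref{eq:dom}), the terms of this sum decay geometrically, and it is at most $C(1+y)e^{y/2}/\lambda$. If $\lambda_*=\infty$ this shows that $F_0\to1$.

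Otherwise we use $P_{t/a^2}\phi(y)\to\P(y+W_t>0)$, which holds locally uniformly in $t>0$. By (\ref{eq:two}), the integral of this limit against $e^{-y}$ over $y>0$ is $\mathcal E(t)$. Dominated convergence gives $F_0\to1+2\sum_n\mathcal E(n\lambda_*)$ if $\lambda_*>0$. If $\lambda_*=0$ the sum is a Riemann sum, and $\lambda F_0\to2\int_0^\infty\mathcal E=4$. In every case $F_0\sim\F(\lambda)$, and Theorem 1 yields:

\smallskip\noindent{\em Theorem 3. In model} (E) {\em with $\beta$ fixed, $F_0/F_N\to1$ as $a\to\infty$, uniformly in $\tau_s\ge\tau_m$.}

\smallskip
This holds even where the adiabatic rate fails. For $\lambda\to\lambda_*\in(0,\infty)$, eq.~(\ref{eq:burst}) with $\Pi=1$ gives $\nu/\nu_0\to\lambda_*G(1)>\lambda_*$, which can be arbitrarily large.

These results are limits, and we have not bounded their errors at finite noise; since $\lambda$ contains a logarithm, convergence may be slow. They show that the rise time of a synapse can by itself reverse the sign of the correlation between adjacent intervals, so that $F_N<CV^2$ need not indicate adaptation.

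\end{document}
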